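\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Majority margins from Preferential Equality alone:\\ diverse profiles and large random electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting rule is \textit{margin-based} if its outcome is a function of the head-to-head margins between candidates. Ding, Holliday, and Pacuit showed that for linear ballots and a variable electorate, this property is equivalent to the conjunction of two axioms, Preferential Equality and Neutral Reversal. We show that in a large fixed electorate the first axiom almost suffices by itself, and that it need only hold approximately. Suppose $n$ voters submit linear orders of $m$ candidates. First, a rule satisfying Preferential Equality is margin-based on the profiles in which each candidate is ranked immediately above each other candidate by at least $14m^2$ voters. The earlier characterization is a short corollary. Second, under impartial culture, a rule that violates a random instance of Preferential Equality with probability $\delta$ agrees with some margin-based rule except with probability at most $m^2n\delta+2e^{-cn/m^{11}}$, where $c>0$ is an absolute constant. The factor $m^2n$ is optimal up to an absolute constant. Neither result assumes anonymity, neutrality, or anything about the outputs of the rule. As an application, Preferential Equality characterizes the head-to-head rules among the anonymous, homogeneous, continuous, and resolvable social choice correspondences on linear profiles.
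\end{abstract}

\tableofcontents

\section{Introduction}\label{Intro}

An election with ranked ballots can be summarized by a table recording by how many votes each candidate beats or loses to each other candidate. Borda, Minimax, and Ranked Pairs consult nothing beyond this table, whereas Plurality and Instant Runoff Voting do. Ding, Holliday, and Pacuit (2025) gave a normative account of the difference. It rests on one principle about treating voters equally and another about adding voters whose ballots cancel. In this paper, we ask how much follows from the principle of equal treatment alone, and how much survives if a rule occasionally violates it.

Formally, fix a set $X$ of $m\geq 2$ \textit{candidates} and a set $\mathcal{V}$ of potential \textit{voters}, which is infinite unless we say otherwise. A \textit{profile} $\bP$ assigns a linear order $\bP(i)$ of $X$ to each member $i$ of a nonempty finite set $V(\bP)\subseteq\mathcal{V}$. Let $\Lin(V)$ be the set of profiles whose set of voters is $V$. We write $\#_\bP(x,y)$ for the number of voters who rank $x$ above $y$, and
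\[\M_\bP(x,y)=\#_\bP(x,y)-\#_\bP(y,x)\]
for the \textit{margin} of $x$ over $y$. A \textit{voting rule} is any function on a set of profiles. Its values may be winners, rankings, lotteries, or anything else.

\begin{definition}
A voting rule $F$ is \textit{margin-based} if $F(\bP)$ is determined by $\M_\bP$. It is \textit{head-to-head} if $F(\bP)$ is determined by $\M_\bP$ together with $|V(\bP)|$.
\end{definition}

\noindent Since ballots are linear, the head-to-head rules are those determined by $\#_\bP$ (cf.\ the C2 rules of Fishburn 1977). On a fixed electorate, the two notions coincide.

The axiom of \textit{Preferential Equality} concerns two voters who each rank $x$ immediately above $y$. It says that if just one of them interchanges $x$ and $y$, the outcome does not depend on which one does so. The axiom of \textit{Neutral Reversal} (Saari 2003) says that the outcome is unaffected by the arrival of two voters with exactly opposite rankings. The main theorem of Ding et al.\ (2025, Theorem~2.9) is that a rule defined on all linear profiles is margin-based if and only if it satisfies both axioms. Their proof recruits two new voters each time it interchanges two candidates on a ballot, so it does not apply within a fixed electorate. It also uses the axioms exactly, so it gives no information about a rule that violates them rarely.

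There is a real obstacle to using Preferential Equality alone. For any $k\geq1$, the following profiles have the same margins and the same number of voters:
\begin{center}
\begin{tabular}{cc}
$k$&$k$\\\hline
$c$&$d$\\ $a$&$a$\\ $b$&$b$\\ $d$&$c$
\end{tabular}\qquad\qquad
\begin{tabular}{cc}
$k$&$k$\\\hline
$c$&$a$\\ $d$&$b$\\ $a$&$d$\\ $b$&$c$
\end{tabular}
\end{center}
On the left, no two candidates are adjacent in one order on one ballot and in the opposite order on another. Hence the axiom does not tie the outcome of that profile to the outcome of any other. A rule may, for instance, follow Plurality on the left and Borda on the right (see Ding et al.\ 2025, Fact~2.6).

Our first main result (Theorem~\ref{Exact}) is that such exceptions disappear once the ballots are varied enough. Call a profile \textit{diverse} if for all distinct $x$ and $y$, at least $14m^2$ voters rank $x$ immediately above $y$. This threshold does not depend on the size of the electorate. We prove that under Preferential Equality, diverse profiles with the same voters and the same margins have the same outcome. Any profile can be made diverse by adding pairs of opposite rankings, so the theorem of Ding et al.\ follows, along with a version for finite populations (Corollary~\ref{NR}).

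Our second main result (Theorem~\ref{Robust}) allows the axiom to fail. Suppose $n$ voters choose their rankings independently and uniformly. Let $\delta(F)$ be the probability that $F$ violates a random instance of Preferential Equality, and let $\varepsilon(F)$ be the probability that $F$ differs from the nearest margin-based rule. Then for an absolute constant $c>0$,
\[\varepsilon(F)\leq m^2n\,\delta(F)+2e^{-cn/m^{11}}.\]
The bound is informative once $n$ is a large multiple of $m^{11}$. In that range, a rule that is far from being margin-based must violate an inverse-polynomial fraction of the instances of the axiom. The factor $m^2n$ has the right order in both $m$ and $n$ (Fact~\ref{Sharp}). The result is in the tradition of the quantitative versions of Arrow's theorem (Kalai 2002, Mossel 2012) and of the Gibbard--Satterthwaite theorem (Friedgut et al.\ 2011, Isaksson et al.\ 2012). The particular difficulty here is that every step in the argument must preserve all $\binom m2$ margins exactly.

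Moves between profiles with the same margins have also been studied in algebraic statistics, as Markov bases for the inversion model. Katth\"an (2013) described the moves involving two voters, and Sturmfels and Welker (2012, Theorem~6.1) found that with six candidates these do not always suffice. It is a familiar principle in that literature that a small set of moves can connect tables whose entries are all large (see Diaconis et al.\ 1998). Applied directly, this principle would require each of the $m!$ rankings to be submitted many times. By contrast, a diverse profile can have $O(m^3)$ voters and at most $m+1$ distinct rankings.

Finally, Ding et al.\ (2025, \S~5) ask whether Preferential Equality and some independent axioms characterize the head-to-head rules. We give a partial answer (Theorem~\ref{H2H}): among set-valued rules on linear profiles that meet four standard regularity conditions, Preferential Equality is equivalent to being head-to-head.

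Section~\ref{DiverseSec} treats diverse profiles, Section~\ref{RandomSec} random profiles, and Section~\ref{H2HSec} head-to-head rules. Section~\ref{Conclusion} lists some open problems. The results are collected in Table~\ref{Summary}.

\begin{table}[h]
\begin{center}\small
\begin{tabular}{llll}
\textbf{result}&\textbf{electorate}&\textbf{assumptions}&\textbf{conclusion}\\\hline
Ding et al.\ 2025&variable&PE, Neutral Reversal&margin-based\\
Theorem~\ref{Exact}&fixed&PE&margin-based on diverse profiles\\
Theorem~\ref{Robust}&fixed, large&approximate PE&close to margin-based\\
Theorem~\ref{H2H}&variable&PE, regularity&head-to-head
\end{tabular}
\end{center}
\caption{Consequences of Preferential Equality (PE) for linear ballots. In the third row, both the assumption and the conclusion refer to impartial culture.}\label{Summary}
\end{table}

\section{Characterization for diverse profiles}\label{DiverseSec}

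From now on, $d=\binom m2$. Until Section~\ref{Adding}, we fix a set $V$ of $n\geq2$ voters.

\subsection{Preferential Equality and diversity}

For $1\leq k<m$, \textit{slot $k$} of a ballot consists of positions $k$ and $k+1$. The slot \textit{reads} $xy$ if $x$ is in position $k$ and $y$ is in position $k+1$. To \textit{flip} the slot is to interchange these two candidates.

\begin{definition}[Ding et al.\ 2025]
A voting rule $F$ on $\Lin(V)$ satisfies \textit{Preferential Equality} if $F(\bP^i)=F(\bP^j)$ whenever voters $i$ and $j$ each have a slot reading $xy$ in $\bP$. Here $\bP^i$ results from flipping that slot on $i$'s ballot, and $\bP^j$ from flipping it on $j$'s. A rule on all profiles satisfies the axiom if its restriction to each $\Lin(V)$ does.
\end{definition}

A \textit{compensation} flips a slot reading $xy$ on one ballot and a slot reading $yx$ on another. Two profiles are \textit{connected} if a sequence of compensations leads from one to the other. For $i\neq j$, the pairs $\bP^i,\bP^j$ above are exactly the pairs related by one compensation. Thus $F$ satisfies Preferential Equality if and only if it gives connected profiles the same outcome (Ding et al.\ 2025, Lemma~2.3).

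\begin{definition}
A profile is \textit{diverse} if for all distinct $x,y\in X$, at least $14m^2$ ballots have a slot reading $xy$.
\end{definition}

Large random profiles are diverse under weak conditions. The following is immediate from the Chernoff bound and a union bound over pairs of candidates.

\begin{fact}
Suppose the ballots are independent and that for all distinct $x,y$, each ballot has a slot reading $xy$ with probability at least $q$. If $nq\geq28m^2$, then the profile is diverse except with probability at most $m^2e^{-nq/8}$. For uniformly random ballots, one can take $q=1/m$.
\end{fact}

\subsection{Proof of characterization}

\begin{theorem}\label{Exact}
If a voting rule $F$ on $\Lin(V)$ satisfies Preferential Equality, then $F(\bP)=F(\bQ)$ for all diverse $\bP,\bQ\in\Lin(V)$ with $\M_\bP=\M_\bQ$. Consequently, a rule on the diverse profiles in $\Lin(V)$ is margin-based if and only if it extends to a rule on $\Lin(V)$ satisfying Preferential Equality.
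\end{theorem}

We will convert the ballots of $\bP$ into those of $\bQ$ one voter at a time, while the other voters offset the resulting changes in the margins. The order of conversion must keep these changes small. It must also leave enough slots available to offset them. Both requirements are met by Steinitz's lemma, which Eisenbrand and Weismantel (2020) put to a similar use in integer programming.

\begin{lemma}[Grinberg and Sevast'yanov 1980]\label{Steinitz}
Given any norm on $\mathbb{R}^N$, a finite family of vectors of norm at most $1$ whose sum is zero can be ordered so that every initial partial sum has norm at most $N$.
\end{lemma}

Since overlapping slots interfere with one another, we set aside slots that do not overlap.

\begin{definition}
A \textit{marking} of a profile selects a set of pairwise disjoint slots on each ballot. A \textit{variant} of a marked profile is a profile obtained by flipping some of the marked slots, possibly none.
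\end{definition}

\begin{lemma}\label{Marking}
Every diverse profile has a marking in which, for all distinct $x,y$, at least $9d+2$ marked slots read $xy$.
\end{lemma}

\begin{proof}
On each ballot, mark either all odd-numbered slots or all even-numbered slots, according to an independent fair coin. If $a\geq14m^2$ ballots have a slot reading $xy$, then the number of marked such slots is binomial with mean $a/2$ and variance $a/4$. By Chebyshev's inequality, it is below $a/3$ with probability at most $9/a$. There are fewer than $m^2$ ordered pairs, so some marking gives each of them at least $14m^2/3$ marked slots. Finally, $14m^2/3-9d=m^2/6+9m/2\geq2$.
\end{proof}

\begin{lemma}\label{Variants}
Two variants of the same marked profile that have the same margins are connected.
\end{lemma}

\begin{proof}
Fix distinct $x,y$. The marked slots containing both $x$ and $y$ lie on distinct ballots, and flipping any other marked slot does not affect the order of $x$ and $y$. Since the margins agree, the two variants have equally many marked slots reading $xy$. Hence the marked slots that must change from $xy$ to $yx$ can be paired with those that must change from $yx$ to $xy$. Each such pair of changes is a compensation. Perform these compensations for each $\{x,y\}$ in turn.
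\end{proof}

\begin{proof}[Proof of Theorem~\ref{Exact}]
The second assertion follows from the first, since a margin-based rule on the diverse profiles extends to a margin-based rule on $\Lin(V)$, which satisfies Preferential Equality. For the first assertion, we show that $\bP$ and $\bQ$ are connected.

Mark $\bP$ and $\bQ$ as in Lemma~\ref{Marking}. Consider replacing voter $i$'s marked ballot in $\bP$ by $i$'s marked ballot in $\bQ$. Let $a_i\in\{-1,0,1\}^d$ record the change in $\#(x,y)$, using one orientation of each pair of candidates. Let $b_i\in\{-1,0,1\}^{2d}$ record, for each ordered pair, the change in the number of marked slots reading $xy$. The two profiles have the same voters and margins, so $\sum_i a_i=0$. Where $\bar b=\frac1n\sum_i b_i$, the vectors
\[\big(a_i,\tfrac12(b_i-\bar b)\big)\in\mathbb{R}^{3d}\]
sum to zero and have maximum norm at most $1$. Number the voters $1,\dots,n$ in the order given by Lemma~\ref{Steinitz}.

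Let $\bH_t$ be the marked profile that agrees with $\bQ$ on voters $1,\dots,t$ and with $\bP$ on the rest. Then $|\#_{\bH_t}(x,y)-\#_\bP(x,y)|\leq3d$. Moreover, the number of marked slots reading $xy$ in $\bH_t$ is within $6d$ of a weighted average of the corresponding numbers for $\bP$ and $\bQ$, so it is at least $3d+2$.

We pass from $\bH_{t-1}$ to $\bH_t$ by erasing voter $t$'s marks, then changing $t$'s ballot one flip at a time, and then placing $t$'s new marks. This gives a sequence of marked profiles from $\bP$ to $\bQ$. Each member $\bH$ differs from some $\bH_t$ on at most one ballot, so for all distinct $x,y$:
\begin{enumerate}
\item[(a)] $|\#_\bH(x,y)-\#_\bP(x,y)|\leq3d+1$;
\item[(b)] at least $3d+1$ marked slots of $\bH$ read $xy$.
\end{enumerate}

Call a variant of $\bH$ a \textit{repair} of $\bH$ if its margins are $\M_\bP$. By (a) and (b), a repair exists: whenever $\#_\bH(x,y)$ exceeds $\#_\bP(x,y)$ by $r>0$, flip $r$ marked slots reading $xy$. By Lemma~\ref{Variants}, all repairs of $\bH$ are connected. Since $\bP$ and $\bQ$ are repairs of themselves, it remains to show that for consecutive members $\bH,\bH'$ of the sequence, some repair of $\bH$ is connected to some repair of $\bH'$.

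If the step erases or places marks, then a repair of the profile with fewer marks is a repair of both. Otherwise a voter $t$ with no marks flips some $xy$ to $yx$. Let $r=\#_\bH(x,y)-\#_\bP(x,y)$. Applying (a) to $\bH'$ gives $r\geq-3d$. In a repair $\bR$ of $\bH$, the number of marked slots reading $yx$ is $r$ plus the corresponding number in $\bH$, so by (b) it is at least $1$. Flipping one of these slots together with voter $t$'s slot is a compensation, and it turns $\bR$ into a repair of $\bH'$.
\end{proof}

\subsection{Adding Neutral Reversal or Block Invariance}\label{Adding}

We now let the electorate vary. Part 1 of the following corollary is the main theorem of Ding et al.\ (2025).

\begin{corollary}\label{NR}
Let $F$ be a voting rule on all profiles with voters from $\mathcal{V}$, and let $K=28m^2\lceil m/2\rceil$.
\begin{enumerate}
\item If $\mathcal{V}$ is infinite, then $F$ is margin-based if and only if it satisfies Preferential Equality and Neutral Reversal.
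\item If $\mathcal{V}$ is finite and $F$ satisfies these two axioms, then $F$ is margin-based on the profiles with at most $|\mathcal{V}|-K$ voters.
\end{enumerate}
\end{corollary}

\begin{proof}
By Walecki's construction (see Alspach 2008), the edges of the complete graph on $2r$ vertices can be partitioned into $r$ Hamiltonian paths. Using a dummy candidate if $m$ is odd, we obtain $\lceil m/2\rceil$ rankings such that any two candidates are adjacent in one of them. Taking $14m^2$ copies of these rankings and of their reverses gives a diverse profile made up of $K/2$ pairs of opposite rankings.

Margin-based rules clearly satisfy the axioms. Conversely, assume the axioms and let $\M_\bP=\M_\bQ$, so that $|V(\bP)|$ and $|V(\bQ)|$ have the same parity. Suppose a finite set $U\subseteq\mathcal{V}$ contains both electorates and exceeds each in size by an even number that is at least $K$. By adding pairs of opposite rankings, we can extend $\bP$ and $\bQ$ to diverse profiles in $\Lin(U)$. Then $F(\bP)=F(\bQ)$ by Neutral Reversal and Theorem~\ref{Exact}.

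Such a $U$ exists in part 1. In part 2, take $U=\mathcal{V}$ if $|\mathcal{V}|-|V(\bP)|$ is even. Otherwise both electorates have at most $|\mathcal{V}|-K-1$ voters, as $K$ is even. Choose voters $u\notin V(\bP)$ and $u'\notin V(\bQ)$, and let $\bP'$ be a copy of $\bP$ on an electorate that omits both. Apply the previous paragraph to $\bP,\bP'$ with $U=\mathcal{V}\setminus\{u\}$ and to $\bP',\bQ$ with $U=\mathcal{V}\setminus\{u'\}$.
\end{proof}

A rule satisfies \textit{Block Invariance} if its outcome is unaffected by adding a \textit{block} of $m!$ voters, one for each ranking. Ding et al.\ (2025, Theorem~2.21) show that this axiom can replace Neutral Reversal for homogeneous rules. They also observe that without homogeneity, the outcome may depend on the number of voters modulo $m!$. Theorem~\ref{Exact} shows that it can depend on nothing further.

\begin{corollary}
A voting rule $F$ on all profiles satisfies Preferential Equality and Block Invariance if and only if $F(\bP)$ is determined by $\M_\bP$ and the residue of $|V(\bP)|$ modulo $m!$.
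\end{corollary}

\begin{proof}
Compensations and the addition of blocks preserve both the margins and the residue. Conversely, two profiles with the same margins and residue can be extended to a common electorate by adding at least $14m^2$ blocks to each. The extensions are diverse, so Theorem~\ref{Exact} applies.
\end{proof}

\section{Approximate characterization for random profiles}\label{RandomSec}

In this section, $V=\{1,\dots,n\}$ with $n\geq2$. Unless otherwise specified, $\bP$ is drawn uniformly from $\Lin(V)$, which is the \textit{impartial culture} model.

\subsection{Approximate Preferential Equality}

\begin{definition}\label{Delta}
Let $F$ be a voting rule on $\Lin(V)$.
\begin{enumerate}
\item Let $\varepsilon(F)$ be the minimum of $\Pr[F(\bP)\neq G(\bP)]$ over all margin-based rules $G$ on $\Lin(V)$.
\item Choose distinct voters $i,j$ and distinct candidates $x,y$ uniformly at random. Then choose $\bP$ uniformly among the profiles in which $i$ and $j$ both rank $x$ immediately above $y$. Let $\delta(F)=\Pr[F(\bP^i)\neq F(\bP^j)]$.
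\end{enumerate}
\end{definition}

\noindent Thus $F$ satisfies Preferential Equality if and only if $\delta(F)=0$.

\begin{theorem}\label{Robust}
There is an absolute constant $c>0$ such that for all $m,n\geq2$ and every voting rule $F$ on $\Lin(V)$,
\[\varepsilon(F)\leq m^2n\,\delta(F)+2e^{-cn/m^{11}}.\]
\end{theorem}

Before giving the proof, we check that both terms are needed. By part 1 of the next fact, the factor $m^2n$ can be improved by at most an absolute constant once the second term is small. By part 2, for fixed $m\geq3$ the second term cannot decay faster than exponentially in $n$.

\begin{fact}\label{Sharp}$\,$
\begin{enumerate}
\item For all $m,n\geq2$, some rule has $\delta(F)=\frac{4}{m(m-1)n}$ and $\varepsilon(F)\geq\frac12-\frac1{2\sqrt n}$.
\item For all $m\geq3$ and $n\geq2$, some rule has $\delta(F)=0$ and $\varepsilon(F)\geq(m!)^{-n}$.
\end{enumerate}
\end{fact}

\begin{proof}
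For part 1, fix candidates $a,b$ and let $F$ select the one that voter $1$ prefers. A violation occurs exactly when $\{x,y\}=\{a,b\}$ and $1\in\{i,j\}$, which gives the value of $\delta(F)$. By symmetry among voters, the probability that $F$ selects $a$, given the margins, is $\frac12+\M_\bP(a,b)/(2n)$. Hence $\varepsilon(F)=\frac12-\E|\M_\bP(a,b)|/(2n)$, and $\E|\M_\bP(a,b)|\leq\sqrt n$.

For part 2, let voter $1$ submit $x_1x_2\cdots x_m$ and let everyone else submit $x_2\cdots x_mx_1$. No compensation applies to this profile, so its indicator function satisfies Preferential Equality. But exchanging the ballots of voters $1$ and $2$ gives a different profile with the same margins.
\end{proof}

The plan for Theorem~\ref{Robust} is to hide the order of the two candidates in one fixed slot of every ballot. The hidden orders can absorb changes elsewhere on the ballots. As a result, conditioning on the margins imposes only a soft, nearly Gaussian constraint on what remains visible. We first prove a variance inequality for such constraints and then translate it into a statement about compensations.

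\subsection{Two analytic lemmas}

All constants implicit in $O(\cdot)$ are absolute. We write $|\cdot|$ and $u\cdot u'$ for the Euclidean norm and inner product, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2$.

The first lemma uses the method of Bakry and \'Emery (1985), adapted to particle systems by Boudou et al.\ (2006). The idea of retaining the sign of the leading term in a two-variable estimate is used for Ising models by Wang (2026); see also Anari et al.\ (2024) for related results on antiferromagnetic interactions. We need a version for variables with arbitrarily many values, so we give a proof.

\begin{lemma}\label{Poincare}
There is an absolute constant $c_0>0$ with the following property. Let $n\geq2$ and $\beta=\sqrt{c_0/n}$. Let $\Omega$ be a finite set, and let $v:\Omega\to\mathbb{R}^d$ satisfy $|v|^2\leq\beta$. Let $\sigma$ have an everywhere positive distribution on $\Omega^n$. Suppose that for all $i\neq j$ and all values of the other coordinates, the conditional distribution of $(\sigma_i,\sigma_j)$ has the form
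\[\nu(a,b)\propto p_1(a)\,p_2(b)\exp\big(-v(a)\cdot v(b)+r(a,b)\big),\qquad |r|\leq\beta^2,\]
where $p_1,p_2,r$ may depend on $i,j$ and those values. Then for every function $g$ from $\Omega^n$ to a Euclidean space,
\[\|g-\E g\|^2\leq2\sum_i\|D_ig\|^2,\qquad\text{where } D_ig=g-\E[g\mid(\sigma_j)_{j\neq i}].\]
\end{lemma}

\begin{proof}
By summing over coordinates, we may assume that $g$ is real-valued. Note that $\beta$ is small when $c_0$ is. Define
\[u_i=\E[(D_ig)\,v(\sigma_i)\mid(\sigma_j)_{j\neq i}],\]
so that $\|u_i\|^2\leq\beta\|D_ig\|^2$. We claim that for $i\neq j$,
\begin{equation}\label{TwoSite}
\langle D_ig,D_jg\rangle\geq\E[u_i\cdot u_j]-O(\beta^2)\big(\|D_ig\|^2+\|D_jg\|^2\big).
\end{equation}

It suffices to prove this conditionally on the other coordinates. Write $A=\sigma_i$ and $B=\sigma_j$, let $\nu_1,\nu_2$ be the marginals of $\nu$, and define $\kappa$ by $\nu(a,b)=\nu_1(a)\nu_2(b)(1+\kappa(a,b))$. The exponent in $\nu$ is $O(\beta)$, so $\kappa=O(\beta)$. Hence for some functions $\alpha_1,\alpha_2$,
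\[\kappa(a,b)=\log(1+\kappa(a,b))+O(\beta^2)=-v(a)\cdot v(b)+\alpha_1(a)+\alpha_2(b)+O(\beta^2).\]
Subtract from both sides their $\nu_1$-means in $a$, and then their $\nu_2$-means in $b$. This leaves $\kappa$ unchanged and removes $\alpha_1$ and $\alpha_2$, giving
\begin{equation}\label{Kernel}
\kappa(a,b)=-\big(v(a)-\E v(A)\big)\cdot\big(v(b)-\E v(B)\big)+O(\beta^2).
\end{equation}

By orthogonal projection in $L^2(\nu)$, write $g=\E g+\varphi(A)+\psi(B)+\chi$, where $\varphi$ and $\psi$ have mean zero and $\chi$ is orthogonal to all functions of $A$ alone and of $B$ alone. Put
\[\varphi'=\E[\varphi\mid B],\quad\psi'=\E[\psi\mid A],\quad U_1=\E[\varphi\,v(A)],\quad U_2=\E[\psi\,v(B)],\]
and $N=\|\varphi\|^2+\|\psi\|^2$. Since $\kappa=O(\beta)$, we have $|\varphi'|=O(\beta)\|\varphi\|$ and $|\psi'|=O(\beta)\|\psi\|$ pointwise. Also $D_ig=\varphi-\varphi'+\chi$ and $D_jg=\psi-\psi'+\chi$. For small $\beta$, it follows that
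\begin{equation}\label{NBound}
N\leq2\big(\|D_ig\|^2+\|D_jg\|^2\big).
\end{equation}
Using $\langle\varphi',\psi\rangle=\langle\varphi,\psi'\rangle=\langle\varphi,\psi\rangle$ and then (\ref{Kernel}), we obtain
\begin{equation}\label{Left}
\langle D_ig,D_jg\rangle=\|\chi\|^2-\langle\varphi,\psi\rangle+\langle\varphi',\psi'\rangle=\|\chi\|^2+U_1\cdot U_2+O(\beta^2)N.
\end{equation}

On the other hand,
\[u_i=\E[\varphi\,v(A)\mid B]-\varphi'\,\E[v(A)\mid B]+\E[\chi\,v(A)\mid B].\]
The first two terms together equal $U_1$ up to a pointwise error of norm $O(\beta^{3/2})\|\varphi\|$. The third has mean zero and $L^2$ norm at most $\beta^{1/2}\|\chi\|$. Thus $u_i=U_1+\xi_1$, and symmetrically $u_j=U_2+\xi_2$, where for $k=1,2$,
\[|U_k|\leq\beta^{1/2}\sqrt N,\qquad|\E\xi_k|=O(\beta^{3/2})\sqrt N,\qquad\|\xi_k\|\leq O(\beta^{3/2})\sqrt N+\beta^{1/2}\|\chi\|.\]
Therefore $\E[u_i\cdot u_j]\leq U_1\cdot U_2+O(\beta^2)N+2\beta\|\chi\|^2$. Since $2\beta\leq1$, comparison with (\ref{Left}) and (\ref{NBound}) proves (\ref{TwoSite}).

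Now return to the full distribution on $\Omega^n$. Each $D_i$ is an orthogonal projection, so $\mathcal{L}=\sum_iD_i$ is positive semidefinite and $\langle g,\mathcal{L}g\rangle=\sum_i\|D_ig\|^2$. Observe that
\[\sum_{i\neq j}\E[u_i\cdot u_j]=\Big\|\sum_iu_i\Big\|^2-\sum_i\|u_i\|^2\geq-\beta\langle g,\mathcal{L}g\rangle.\]
Summing (\ref{TwoSite}) therefore gives
\[\|\mathcal{L}g\|^2\geq\big(1-\beta-O(n\beta^2)\big)\langle g,\mathcal{L}g\rangle\geq\tfrac12\langle g,\mathcal{L}g\rangle\]
if $c_0$ is small enough. So every nonzero eigenvalue of $\mathcal{L}$ is at least $1/2$. As the distribution is everywhere positive, the kernel of $\mathcal{L}$ consists of the constants, and the lemma follows.
\end{proof}

The second lemma writes binomial probabilities near their center exactly as perturbed Gaussian weights. For integers $a,b\geq0$, let $w(a,b)=2^{-a-b}\binom{a+b}{a}$. Let $w(a,b)=0$ if $a$ or $b$ is negative.

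\begin{lemma}\label{Weights}
Let $\tau\geq1$ and $\sqrt\tau\leq h\leq\tau/4$. There is a smooth $\Phi:\mathbb{R}^2\to\mathbb{R}$ such that $|\Phi|=O(h^3/\tau^2)$ everywhere, all second partial derivatives of $\Phi$ are $O(h/\tau^2)$ everywhere, and
\[\tilde w(a,b):=\frac1{\sqrt{\pi\tau}}\exp\Big(-\frac{(a-b)^2}{4\tau}+\Phi(a,b)\Big)\]
equals $w(a,b)$ for all integers $a,b\in[\tau-h,\tau+h]$.
\end{lemma}

\begin{proof}
Let $\lambda(u)=\log\Gamma(u+1)$. For $u\geq1/2$, Stirling's expansions give
\[\lambda(u)=(u+\tfrac12)\log u-u+\tfrac12\log(2\pi)+O(1/u),\]
as well as $\lambda'(u)=\log u+O(1/u)$ and $\lambda''(u)=1/u+O(1/u^2)$. On the square $[\tau-2h,\tau+2h]^2$, define
\[\Phi_0(a,b)=\lambda(a+b)-\lambda(a)-\lambda(b)-(a+b)\log2+\frac{(a-b)^2}{4\tau}+\tfrac12\log(\pi\tau).\]
At $(\tau,\tau)$, both $\Phi_0$ and its gradient are $O(1/\tau)$. Up to errors of $O(1/\tau^2)$, its second partial derivatives are
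\[\frac1{a+b}-\frac1a+\frac1{2\tau},\qquad\frac1{a+b}-\frac1{2\tau},\qquad\frac1{a+b}-\frac1b+\frac1{2\tau},\]
each of which is $O(h/\tau^2)$ on the square. Since $h^2\geq\tau$, integration gives $|\nabla\Phi_0|=O(h^2/\tau^2)$ and $|\Phi_0|=O(h^3/\tau^2)$ there.

Fix a smooth function $\theta$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Let $\Phi(a,b)=\theta(\frac{a-\tau}h)\theta(\frac{b-\tau}h)\Phi_0(a,b)$ on the square and $\Phi=0$ elsewhere. The required bounds follow from the product rule.
\end{proof}

\subsection{Proof of characterization}

\begin{proof}[Proof of Theorem~\ref{Robust}]
Set
\[\tau=\frac n{2d},\qquad\eta=\frac{c_1}{d^2},\qquad h=\eta\tau,\]
where $c_1\in(0,1/10]$ is a sufficiently small absolute constant. Having chosen $c_1$, we choose a sufficiently large absolute constant $C$. We may assume $n\geq Cm^{11}$, since otherwise the claimed bound is at least $1$ provided $c\leq(\log2)/C$. Now
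\begin{equation}\label{Scale}
\eta^2\tau=\frac{c_1^2n}{2d^5}\geq\frac{c_1^2n}{m^{10}}.
\end{equation}
So for large $C$ we have $h\geq\sqrt\tau\geq2$, $\tau\geq d^2$, and $n\geq d^4/c_0$. In particular, Lemma~\ref{Weights} applies.

\medskip\noindent\textit{Step 1: choosing a slot.}
For $i\neq j$, let $E_{ij}^{kl}$ be the event that slot $k$ of voter $i$ and slot $l$ of voter $j$ contain the same two candidates in opposite orders, and that flipping both changes the outcome of $F$. The first of these two conditions has probability $1/(2d)$.

In the experiment defining $\delta(F)$, the slots $k,l$ in which $i,j$ rank $xy$ are independent and uniform. Given $i,j,k,l$, the profile $\bP^j$ is uniform subject to the first condition, and flipping both slots turns it into $\bP^i$. Hence
\[\delta(F)=\frac{2d}{n(n-1)(m-1)^2}\sum_{k,l}\sum_{i\neq j}\Pr[E_{ij}^{kl}].\]
By averaging, we can fix a slot $l$ such that
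\begin{equation}\label{SBound}
S:=\frac1\tau\sum_k\sum_{i\neq j}\Pr[E_{ij}^{kl}]\leq(m-1)n\,\delta(F).
\end{equation}

\medskip\noindent\textit{Step 2: frames and states.}
The \textit{frame} of a ranking is obtained by declaring the two candidates in slot $l$ to be tied. Let $\Omega$ be the set of frames. A uniform ranking consists of a uniform frame and an independent fair tiebreak.

A \textit{state} is a pair $s=(\sigma,M)$, where $\sigma\in\Omega^n$ and $M$ is any antisymmetric integer matrix on $X$ whose off-diagonal entries have the parity of $n$. The state of a profile consists of its frames and its margins. For any state and distinct $x,y$, define the integer
\[t_{xy}=\frac{n+M(x,y)}2-\big|\{i:\sigma_i\text{ ranks $x$ strictly above }y\}\big|.\]
Then $t_{xy}+t_{yx}$ is the number of voters whose frames tie $x$ and $y$. We call these voters the \textit{$\{x,y\}$-group}. A profile with frames $\sigma$ has margins $M$ if and only if, for all distinct $x,y$, exactly $t_{xy}$ members of the $\{x,y\}$-group break their tie as $xy$. So the probability of the state $s$ is
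\[p(s)=|\Omega|^{-n}\prod_{\{x,y\}}w(t_{xy},t_{yx}).\]
Define $\tilde p(s)$ by the same formula with $\tilde w$ in place of $w$. These weights are positive, though they need not sum to $1$.

Call a state \textit{typical} if $|t_{xy}-\tau|\leq h/2$ for all distinct $x,y$, and let $\mathcal{B}$ be the set of states that are not typical. Changing one frame changes each $t_{xy}$ by at most $1\leq h/2$. So at any state obtained from a typical one by changing at most one frame, all $t_{xy}$ lie in $[\tau-h,\tau+h]$, and $\tilde p=p$.

We claim that
\begin{equation}\label{Bad}
p(\mathcal{B})+\tilde p(\mathcal{B})=O(d)\,e^{-\eta^2\tau/64}.
\end{equation}
Under $p$, each $t_{xy}$ is binomial with mean $\tau$, so the Chernoff bound gives $p(\mathcal{B})\leq4de^{-\eta^2\tau/12}$.

For $\tilde p$, first consider the weights $p_0$ obtained by replacing $\Phi$ with $0$. In a state in $\mathcal{B}$, some pair has $|t_{xy}+t_{yx}-2\tau|>h/2$ or $|t_{xy}-t_{yx}|>h/2$. For uniform $\sigma$, each group size is binomial with mean $2\tau$, so for a given pair the first alternative has probability at most $2e^{-\eta^2\tau/24}$. For fixed $\sigma$, as $M$ varies, the $d$ differences $\Delta=t_{xy}-t_{yx}$ range independently over cosets of $2\mathbb{Z}$. Comparing sums over such a coset with integrals gives
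\[\sum_\Delta\frac{e^{-\Delta^2/(4\tau)}}{\sqrt{\pi\tau}}\leq1+\frac1{\sqrt{\pi\tau}}\]
and
\[\sum_{|\Delta|>h/2}\frac{e^{-\Delta^2/(4\tau)}}{\sqrt{\pi\tau}}\leq e^{-h^2/(32\tau)}\sum_\Delta\frac{e^{-\Delta^2/(8\tau)}}{\sqrt{\pi\tau}}=O(e^{-\eta^2\tau/32}).\]
Since $\tau\geq d^2$, we have $(1+1/\sqrt{\pi\tau})^d\leq2$. A union bound now yields $p_0(\mathcal{B})=O(d)e^{-\eta^2\tau/32}$. Finally, the bound on $|\Phi|$ gives $\tilde p\leq e^{O(d\eta^3\tau)}p_0$. Since $d\eta\leq c_1$, this proves (\ref{Bad}) for small $c_1$.

\medskip\noindent\textit{Step 3: reduction to changes of one frame.}
We regard distributions on the finite range of $F$ as vectors in a Euclidean space. Let $f(\bP)$ be the point mass at $F(\bP)$. Let $g(s)$ be the conditional distribution of $F(\bP)$ given the state $s$, or an arbitrary distribution if $p(s)=0$. For each $M$, let $\mu_M$ be the distribution on $\Omega^n$ proportional to $\tilde p(\cdot,M)$, and let $\bar g(M)$ be the mean of $g(\cdot,M)$ under $\mu_M$.

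Consider the margin-based rule that selects a most probable value of $F$ given the margins. Any probability vector $\rho$ satisfies $1-\max_o\rho_o\leq1-|\rho|^2$. Taking $\rho=\E[f\mid M]$, with expectations under impartial culture, we get
\begin{equation}\label{Split}
\varepsilon(F)\leq\E\big|f-\E[f\mid M]\big|^2\leq\E|f-\bar g|^2=\E|f-g|^2+\E|g-\bar g|^2.
\end{equation}

Next we check that each $\mu_M$ satisfies the hypotheses of Lemma~\ref{Poincare}. Choose one orientation of each pair, so that $M$ becomes a vector in $\mathbb{Z}^d$, and let $z(\omega)\in\{-1,0,1\}^d$ be the vector of margins of the single frame $\omega$. Then
\[\mu_M(\sigma)\propto\exp\Big(-\frac1{4\tau}\Big|M-\sum_iz(\sigma_i)\Big|^2+\sum_{\{x,y\}}\Phi(t_{xy},t_{yx})\Big).\]
Let $v=z/\sqrt{2\tau}$, so that $|v|^2\leq d^2/n\leq\sqrt{c_0/n}$. Fix all frames except $\sigma_i=a$ and $\sigma_j=b$. The quadratic term is $-v(a)\cdot v(b)$ plus a function of $a$ and a function of $b$. For each pair, $(t_{xy},t_{yx})=t^0-\iota(a)-\iota(b)$, where $t^0$ is fixed and $\iota$ takes values in $\{0,1\}^2$. By the bound on the second derivatives of $\Phi$,
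\[\Phi(t^0-\iota(a)-\iota(b))=\Phi(t^0-\iota(a))+\Phi(t^0-\iota(b))-\Phi(t^0)+O(h/\tau^2).\]
The total error over all pairs is $O(dh/\tau^2)=O(c_1/n)$, which is at most $c_0/n$ for small $c_1$. So the lemma applies.

An \textit{$i$-line} is a set of $|\Omega|$ states obtained by fixing $M$ and all frames except $\sigma_i$. For an $i$-line $\Lambda$, let
\[W(\Lambda)=\min_u\sum_{s\in\Lambda}\tilde p(s)\,|g(s)-u|^2,\]
where $u$ ranges over vectors. Apply Lemma~\ref{Poincare} to $g(\cdot,M)$, multiply by $\sum_\sigma\tilde p(\sigma,M)$, and sum over $M$. Since $p=\tilde p$ outside $\mathcal{B}$ and $|g-\bar g|^2\leq2$, we obtain
\begin{equation}\label{Lines}
\E|g-\bar g|^2\leq2p(\mathcal{B})+\sum_s\tilde p(s)|g-\bar g|^2\leq2p(\mathcal{B})+2\sum_i\sum_{i\text{-lines }\Lambda}W(\Lambda).
\end{equation}

It remains to bound $\E|f-g|^2$ and the sum in (\ref{Lines}) in terms of $S$. For both, we write permutations as products of transpositions, as in the comparison method of Diaconis and Saloff-Coste (1993).

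\medskip\noindent\textit{Step 4: variation within a state.}
Condition on a typical state $s$. Then $\E[|f-g|^2\mid s]=1-|g(s)|^2$ is the probability that two independent profiles with state $s$ have different outcomes. We can generate the second profile from the first by permuting the tiebreaks within each group uniformly and independently.

For a group of size $b$, write a uniform permutation as a product of at most $b-1$ transpositions, and conjugate all factors by one further independent uniform permutation. The product is still uniform. Given the original factorization, each new factor is a uniform transposition. Apply these transpositions one at a time, group by group. Given all of them, each intermediate profile is uniform among those with state $s$. Exchanging equal tiebreaks does nothing, so each step changes the outcome with probability
\[\frac1{b(b-1)}\sum_{i\neq j\text{ in the group}}\Pr[E_{ij}^{ll}\mid s].\]
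Each group takes at most $b-1$ steps, and $b\geq2\tau-h\geq\tau$. Summing over steps and averaging over states gives
\begin{equation}\label{Within}
\E|f-g|^2\leq\frac1\tau\sum_{i\neq j}\Pr[E_{ij}^{ll}]+p(\mathcal{B})\leq S+p(\mathcal{B}).
\end{equation}

\medskip\noindent\textit{Step 5: variation along a line.}
Fix an $i$-line $\Lambda$. If $\Lambda\subseteq\mathcal{B}$, then taking $u=0$ shows that $W(\Lambda)\leq\tilde p(\Lambda)$. So suppose $\Lambda$ contains a typical state. Then throughout $\Lambda$ we have $\tilde p=p$ and $t_{xy}\in[\tau-h,\tau+h]$.

Condition on the state of $\bP$ being in $\Lambda$. Let $q(L)$ be the conditional probability that $\bP(i)=L$, and let $g_L$ be the distribution of $F(\bP)$ given in addition that $\bP(i)=L$. Suppose slot $l$ of $L$ reads $xy$, and let $s\in\Lambda$ be the state in which $i$ has the frame of $L$. Then
\[q(L)=\frac{p(s)}{p(\Lambda)}\cdot\frac{t_{xy}}{t_{xy}+t_{yx}}.\]
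The second factor is $\frac12+O(\eta)$. As for the first, each of the $2d$ counts differs by at most $1$ between two states in $\Lambda$. In the relevant range,
\[\frac{w(a+1,b)}{w(a,b)}=\frac{a+b+1}{2(a+1)}=1+O(\eta),\]
and symmetrically in $b$. Hence $\max q/\min q\leq e^{O(d\eta)}\leq1.1$ for small $c_1$.

Write $L^k$ for $L$ with slot $k$ flipped, and $\TV$ for total variation distance. We claim that
\begin{equation}\label{Coupling}
\TV(g_L,g_{L^k})\leq\frac1{\tau-h}\sum_{j\neq i}\Pr[E_{ij}^{kl}\mid\Lambda,\ \bP(i)=L].
\end{equation}
Say that slot $k$ of $L$ reads $xy$. Given $\Lambda$ and $\bP(i)=L$, the other voters' tiebreaks are uniform subject to a prescribed number of each kind in each group. The prescribed number for $yx$ is $t_{yx}\geq\tau-h$, since voter $i$ does not break a tie as $yx$. Conditioning on $\bP(i)=L^k$ instead lowers this number by one, raises the number for $xy$ by one, and leaves the rest unchanged.

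Now deleting a uniform element from a uniform $t$-element subset of a set leaves a uniform $(t-1)$-element subset. So we can couple the two conditional distributions by flipping slot $k$ of voter $i$ together with slot $l$ of a voter chosen uniformly from those whose slot $l$ reads $yx$. The probability that this changes the outcome is at most the right side of (\ref{Coupling}), which proves the claim.

Next let $L$ be a uniform ranking. For $r=2,\dots,m$ in turn, move the candidate in position $r$ by successive flips to an independent uniform position among $1,\dots,r$. The resulting ranking $L'$ is uniform and independent of $L$. Given the sequence of slots flipped, each intermediate ranking is uniform. The expected number of flips of slot $k$ is $\sum_{r=k+1}^mk/r\leq k\log(m/k)\leq m/e$. By the triangle inequality,
\[\E\,\TV(g_L,g_{L'})\leq\frac me\sum_k\E\,\TV(g_L,g_{L^k}).\]
Let $u$ be the uniform average of the vectors $g_L$. Then $\E|g_L-u|^2=\frac12\E|g_L-g_{L'}|^2\leq\E\,\TV(g_L,g_{L'})$. For $s\in\Lambda$, the vector $g(s)$ is the $q$-weighted average of $g_L$ over the two rankings with $i$'s frame in $s$. So by convexity and the last two estimates,
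\[\frac{W(\Lambda)}{p(\Lambda)}\leq\sum_Lq(L)|g_L-u|^2\leq\frac{\max q}{\min q}\cdot\frac me\sum_k\sum_Lq(L)\,\TV(g_L,g_{L^k}).\]
Apply (\ref{Coupling}), noting that $\tau-h\geq0.9\tau$ and $1.1/(0.9e)<1/2$. This yields
\[W(\Lambda)\leq\frac m{2\tau}\,p(\Lambda)\sum_k\sum_{j\neq i}\Pr[E_{ij}^{kl}\mid\Lambda].\]
For each $i$, the $i$-lines partition the states. Therefore
\begin{equation}\label{Between}
\sum_i\sum_{i\text{-lines }\Lambda}W(\Lambda)\leq\frac m2S+n\,\tilde p(\mathcal{B}).
\end{equation}

\medskip\noindent\textit{Step 6: combining the estimates.}
By (\ref{Split}), (\ref{Lines}), (\ref{Within}), and (\ref{Between}),
\[\varepsilon(F)\leq(m+1)S+3p(\mathcal{B})+2n\,\tilde p(\mathcal{B}).\]
By (\ref{SBound}), the first term is at most $(m^2-1)n\,\delta(F)$. For the other two, put $T=n/m^{10}\geq Cm$, so that $nd\leq T^{13}$. By (\ref{Scale}) and (\ref{Bad}), their sum is $O(T^{13})e^{-c_1^2T/64}$, which is at most $e^{-c_1^2T/128}$ for large $C$. The theorem follows with $c=\min\{c_1^2/128,(\log2)/C\}$.
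\end{proof}

\section{Characterization of head-to-head rules, modulo regularity}\label{H2HSec}

We return to a variable electorate. The rule mentioned in Section~\ref{Intro} satisfies Preferential Equality by treating certain profiles as exceptions. We now show that standard conditions rule out such exceptions.

\subsection{Regularity}

A \textit{social choice correspondence} is a voting rule on all profiles whose values are nonempty subsets of $X$. It is \textit{anonymous} if it depends only on the multiset of ballots. For anonymous rules we identify profiles with multisets, writing $\bP+\bR$ for their sum and $k\bP$ for $k$ copies of $\bP$.

\begin{definition}
An anonymous social choice correspondence $F$ is \textit{regular} if it is:
\begin{enumerate}
\item \textit{homogeneous} (Smith 1973): $F(k\bP)=F(\bP)$ for all $\bP$ and $k\geq1$;
\item \textit{continuous} (cf.\ Young 1975, Myerson 1995): for all $\bP$ and $\bR$, we have $F(k\bP+\bR)\subseteq F(\bP)$ for all sufficiently large $k$;
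\item \textit{resolvable} (cf.\ Tideman 1987): there is a number $b$ such that whenever $x\in F(\bP)$, some possibly empty multiset $\bR$ of at most $b$ ballots has $F(\bP+\bR)=\{x\}$.
\end{enumerate}
\end{definition}

Regularity does not imply Preferential Equality, and the two together do not imply Neutral Reversal.

\begin{fact}$\,$
\begin{enumerate}
\item Plurality is regular, but for $m\geq3$ it violates Preferential Equality.
\item Fix candidates $x,y$. Let $F$ select $x$ if more than two thirds of the voters prefer $x$ to $y$, select $y$ if fewer than two thirds do, and select both otherwise. Then $F$ is regular and satisfies Preferential Equality. It violates Neutral Reversal at any one-voter profile that ranks $x$ above $y$.
\end{enumerate}
\end{fact}

\subsection{Proof of characterization}

\begin{theorem}\label{H2H}
A regular social choice correspondence on the domain of all linear profiles is head-to-head if and only if it satisfies Preferential Equality.
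\end{theorem}

\begin{proof}
Compensations preserve the margins and the number of voters, so head-to-head rules satisfy the axiom. Conversely, assume the axiom, and let $\bP$ and $\bQ$ have the same margins and the same number of voters. By symmetry, it suffices to show that each $x\in F(\bP)$ belongs to $F(\bQ)$.

For each $k\geq1$, homogeneity and resolvability give a multiset $\bR_k$ of at most $b$ ballots with $F(k\bP+\bR_k)=\{x\}$. Fix a diverse profile $\mathbf{B}$. By Theorem~\ref{Exact} and anonymity, for every $r\geq1$,
\[F\big(r(k\bP+\bR_k)+\mathbf{B}\big)=F\big(r(k\bQ+\bR_k)+\mathbf{B}\big).\]
By continuity, for large $r$ the left side is $\{x\}$ and the right side is contained in $F(k\bQ+\bR_k)$. Thus $x\in F(k\bQ+\bR_k)$ for every $k$.

There are only finitely many multisets of at most $b$ ballots, so some $\bR$ equals $\bR_k$ for infinitely many $k$. Then $x\in F(\bQ)$ by continuity, or by homogeneity if $\bR$ is empty.
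\end{proof}

\section{Conclusion}\label{Conclusion}

Someone who doubts that opposite ballots should cancel can reject the argument of Ding et al.\ for margin-based rules by rejecting Neutral Reversal. For linear ballots, our results show that this leaves little additional freedom within a given electorate. Preferential Equality already makes the outcome a function of the margins on all diverse profiles. Nor does it help to permit very rare violations: under impartial culture in a large electorate, a violation rate well below $1/(m^2n)$ forces a rule to be close to a margin-based one.

Several questions remain. We do not claim that the threshold $14m^2$ in Theorem~\ref{Exact} is optimal, and we do not know whether a threshold independent of $m$ would suffice. The exponent $11$ in Theorem~\ref{Robust} can presumably be lowered. It would also be natural to extend both theorems to ballots with ties, and the second to other distributions of preferences. Finally, we have not characterized the head-to-head rules on all profiles without a regularity assumption, so that form of the question of Ding et al.\ is not settled here.

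\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B.~Alspach (2008). The wonderful Walecki construction. \textit{Bulletin of the Institute of Combinatorics and its Applications} 52.

N.~Anari, F.~Koehler, and T.-D.~Vuong (2024). Trickle-down in localization schemes and applications. \textit{Proceedings of STOC 2024}.

D.~Bakry and M.~\'Emery (1985). Diffusions hypercontractives. \textit{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Mathematics 1123.

A.-S.~Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \textit{Journal of Functional Analysis} 232.

P.~Diaconis, D.~Eisenbud, and B.~Sturmfels (1998). Lattice walks and primary decomposition. In \textit{Mathematical Essays in Honor of Gian-Carlo Rota}. Birkh\"auser.

P.~Diaconis and L.~Saloff-Coste (1993). Comparison techniques for random walk on finite groups. \textit{Annals of Probability} 21.

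Y.~Ding, W.~H.~Holliday, and E.~Pacuit (2025). Characterizations of voting rules based on majority margins. arXiv:2501.08595.

F.~Eisenbrand and R.~Weismantel (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. \textit{ACM Transactions on Algorithms} 16.

P.~C.~Fishburn (1977). Condorcet social choice functions. \textit{SIAM Journal on Applied Mathematics} 33.

E.~Friedgut, G.~Kalai, N.~Keller, and N.~Nisan (2011). A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \textit{SIAM Journal on Computing} 40.

V.~S.~Grinberg and S.~V.~Sevast'yanov (1980). Value of the Steinitz constant. \textit{Functional Analysis and Its Applications} 14.

M.~Isaksson, G.~Kindler, and E.~Mossel (2012). The geometry of manipulation: a quantitative proof of the Gibbard--Satterthwaite theorem. \textit{Combinatorica} 32.

G.~Kalai (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \textit{Advances in Applied Mathematics} 29.

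L.~Katth\"an (2013). Decomposing sets of inversions. \textit{Electronic Journal of Combinatorics} 20. arXiv:1111.3419.

E.~Mossel (2012). A quantitative Arrow theorem. \textit{Probability Theory and Related Fields} 154.

R.~B.~Myerson (1995). Axiomatic derivation of scoring rules without the ordering assumption. \textit{Social Choice and Welfare} 12.

D.~G.~Saari (2003). Capturing the ``will of the people''. \textit{Ethics} 113.

J.~H.~Smith (1973). Aggregation of preferences with variable electorate. \textit{Econometrica} 41.

B.~Sturmfels and V.~Welker (2012). Commutative algebra of statistical ranking. \textit{Journal of Algebra} 361. arXiv:1101.1597.

T.~N.~Tideman (1987). Independence of clones as a criterion for voting rules. \textit{Social Choice and Welfare} 4.

S.~Wang (2026). Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

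H.~P.~Young (1975). Social choice scoring functions. \textit{SIAM Journal on Applied Mathematics} 28.

\endgroup

\end{document}
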